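\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title[]{On Strassen's theorem without randomization in Banach spaces and Monge solutions of nonlinear Kantorovich problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
Let $\nu$ be a probability measure with a finite first moment on a separable Banach space $U$, absolutely continuous with respect to a log-concave measure, for instance Wiener measure. We prove that every measure dominated by $\nu$ in the convex order is the distribution of a conditional expectation of the identity mapping on the space $(U,\nu)$ itself. The resulting deterministic couplings are dense among all martingale couplings. For the same class of measures $\nu$ we give a necessary and sufficient condition for prescribed barycenters of conditional measures to be realized by a mapping. In every infinite-dimensional $U$ the existence statement fails for some mixture of two nondegenerate Gaussian measures. As an application, the barycentric Kantorovich problem of order $q>1$ on a separable Hilbert space has a solution generated by a mapping from the second marginal to the first, provided that both have finite moments of order $q$ and the second is absolutely continuous with respect to a nondegenerate Gaussian measure.

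Keywords: nonlinear Kantorovich problem, Monge problem, convex dominance, Strassen's theorem, martingale coupling, log-concave measure.

\vskip .2in

\section{Introduction}

Let $\mu$ and $\nu$ be Borel probability measures on Polish spaces $X$ and $Y$, and let $\Pi(\mu,\nu)$ be the set of transport plans, that is, of probability measures on $X\times Y$ with these marginals. Every plan can be written through its conditional measures as $\sigma(dx\,dy)=\sigma^x(dy)\,\mu(dx)$. A basic question about the classical Kantorovich problem is whether its minimum is attained at a plan generated by a mapping, as Monge required. We study this question for nonlinear, or weak, Kantorovich problems (see \cite{GRST}, \cite{BBP}, \cite{BPRS}), in which the cost depends on the measures $\sigma^x$.

Popova \cite{Pop} considered the problem
\begin{equation}\label{K}
\int_X h(x,g(\sigma^x))\,\mu(dx)\to\inf,\quad \sigma\in\Pi(\mu,\nu),\qquad g(p)=\int_Y F\,dp,
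\end{equation}
where $F$ is a $\nu$-integrable Borel mapping to a separable Banach space $U$. She showed that it is equivalent to the Monge problem with convex dominance
\begin{equation}\label{M}
\int_X h(x,T(x))\,\mu(dx)\to\inf,\quad T\colon X\to U,\quad \mu\circ T^{-1}\preceq_c\nu\circ F^{-1}.
\end{equation}
The plan recovered from $T$ is still random, because $T$ has to be followed by a martingale kernel provided by Strassen's theorem \cite{Str}. A mapping from $X$ to $Y$ can replace this construction only if $\mu\circ T^{-1}=\nu\circ F^{-1}$. So one has to look for a mapping in the opposite direction:
\begin{equation}\label{S}
S\colon Y\to X,\qquad \nu\circ S^{-1}=\mu,\qquad \E_\nu[F\mid S]=T(S).
\end{equation}
If $X=Y=U$ and $T$ and $F$ are the identity mappings, this asks whether Strassen's theorem holds on the probability space $(U,\nu)$, with no additional randomness.

For finite $X$, finite-dimensional $U$ and atomless $\nu$, a solution of (\ref{S}) is given by Lyapunov's convexity theorem in the form of Dvoretzky, Wald and Wolfowitz \cite{DWW}. The closest earlier result is due to Nutz, Wang and Zhang \cite{NWZ}. They proved that on the real line, for atomless $\nu$, such backward Monge martingale couplings exist and are dense, and they raised the question of higher dimensions. A deterministic approximation that preserves finitely many conditional moments, under an assumption on the affine spans of the conditional measures, is given in \cite[Theorem~10.7]{Er}. For the decomposition of a pair of measures in convex order on $\R^d$ into convex pieces see \cite{DT}, \cite{Wang}.

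Our subject is the infinite-dimensional case, in which we know of no general result of this kind. Lyapunov's theorem fails there (see \cite[Chapter~IX]{DU}). Finite-dimensional approximation does not help, since a limit of deterministic plans need not be deterministic. In fact the answer is negative even for very smooth measures. Our main result is that it is positive in the log-concave case.

{\it If $\nu$ has a finite first moment and is absolutely continuous with respect to a log-concave measure on $U$, then for every $\zeta\preceq_c\nu$ there is a Borel mapping $S\colon U\to U$ with $\nu\circ S^{-1}=\zeta$ and $\E_\nu[y\mid S]=S$.}

No other condition is imposed on $\zeta$. The result covers Gaussian measures, and also log-concave measures that have no admissible shifts at all, such as the one constructed in \cite{Cl}. The proof maximizes a rapidly oscillating cost. By duality, wherever a maximizer splits mass, the oscillation has to be reproduced by a difference of two convex functions. We exclude this by an estimate for log-concave measures that does not involve the dimension. The mapping $S$ is then obtained by a category argument, a device known from differential inclusions \cite{Cel}, so it is not explicit.

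We use the following notation. The set of Borel probability measures on a Polish space $X$, with the weak topology, is $\cP(X)$. The set of $p\in\cP(U)$ with $\int\|y\|\,dp<\infty$ is $\cP_1(U)$, and $b(p)=\int y\,dp$. We write $p(\chi)=\int\chi\,dp$. For a finite measure $Q$ on $\cP(U)$ we put $\beta_Q=\int p\,Q(dp)$. We fix functionals $l_1,l_2,\ldots\in U^*$ of norm at most $1$ that separate points. They generate the Borel $\sigma$-algebra of $U$.

Let $\cC$ be the cone of Lipschitz convex functions on $U$. For finite measures with finite first moments, $\zeta\preceq_c\nu$ means that $\zeta(\psi)\le\nu(\psi)$ for all $\psi\in\cC$. By monotone convergence this agrees with the definition in \cite{Pop}.

Until Section~5 we take $Y=U$, $F(y)=y$ and $\nu\in\cP_1(U)$. For a $\mu$-integrable Borel mapping $T\colon X\to U$, let $\Pi_T(\mu,\nu)$ be the set of plans with $b(\sigma^x)=T(x)$ for $\mu$-a.e. $x$. Equivalently,
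\begin{equation}\label{lin}
\int_{C\times U}l_i(y-T(x))\,\sigma(dx\,dy)=0\quad\text{for all $i$ and all Borel }C\subset X.
\end{equation}
For $X=U$, $\mu=\zeta$ and $T(u)=u$ this is the set $\cM(\zeta,\nu)$ of martingale couplings. Strassen's theorem in a separable Banach space states that $\cM(\zeta,\nu)\ne\emptyset$ whenever $\zeta\preceq_c\nu$ (see \cite{Str}, \cite[Proposition~4.8]{Pop}). If $\zeta=\mu\circ T^{-1}$, then every $\pi\in\cM(\zeta,\nu)$ gives a plan in $\Pi_T(\mu,\nu)$ with $\sigma^x=\pi^{T(x)}$. Conversely, the mapping $(x,y)\mapsto(T(x),y)$ takes $\Pi_T(\mu,\nu)$ to $\cM(\zeta,\nu)$.

A plan is {\it deterministic over} a Borel set $V\subset U$ if its restriction to $X\times V$ is concentrated on the set $\{x=S(y)\}$ for some Borel mapping $S$. A plan deterministic over $U$ is called a {\it Monge plan}. Thus Monge plans in $\Pi_T(\mu,\nu)$ correspond to solutions of (\ref{S}).

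A measure $\rho\in\cP(U)$ is {\it log-concave} if $\rho(tA+(1-t)B)\ge\rho(A)^t\rho(B)^{1-t}$ for all compact sets $A,B$ and all $t\in(0,1)$. We use the following standard consequences of Borell's results \cite{Bo1}, \cite{Bo2}. The class of log-concave measures contains all Gaussian measures and is weakly closed. It is preserved by continuous linear mappings. Up to normalization, it is also preserved by restriction to closed convex sets and by multiplication by bounded continuous log-concave functions of finitely many functionals. A log-concave measure on $\R$ is either a Dirac measure or has a bounded log-concave density.

Section~2 gives the counterexample. Section~3 proves the density of Monge plans for an arbitrary $\nu\in\cP_1(U)$, under an assumption on the conditional measures of a single plan. Section~4 contains the main theorem, which determines exactly when (\ref{S}) is solvable for $F(y)=y$ if $\nu$ is absolutely continuous with respect to a log-concave measure. Section~5 returns to the problem (\ref{K}).

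\section{Non-existence of Monge plans for a mixture of two Gaussian measures}

Let $\gamma$ be a centered Gaussian measure on $U$. Its Cameron--Martin space $H(\gamma)$ consists of the vectors $a$ with $\sup\{l(a)\colon l\in U^*,\ \gamma(l^2)\le1\}<\infty$ (see \cite{Bog}). Denote by $\nu_a$ the distribution of $G+\varepsilon a$, where $G$ has distribution $\gamma$ and $\varepsilon$ is an independent symmetric sign.

\begin{theorem}\label{th_no}
Let $a\notin H(\gamma)$. Then $\nu_{a/2}\preceq_c\nu_a$, the set $\cM(\nu_{a/2},\nu_a)$ consists of a single plan, and this plan is not a Monge plan.
\end{theorem}

\begin{proof}
The domination follows from the inequality $\psi(z+a/2)+\psi(z-a/2)\le\psi(z+a)+\psi(z-a)$ for convex $\psi$.

Take $e_n\in U^*$ with $e_n(a)=1$ and $\gamma(e_n^2)\to0$. Let $(\xi,\eta)$ have a distribution in $\cM(\nu_{a/2},\nu_a)$. Then $e_n(\eta)\to\varepsilon$ and $2e_n(\xi)\to\varepsilon'$ in $L^2$, where $\varepsilon$ and $\varepsilon'$ are symmetric signs, measurable with respect to $\eta$ and $\xi$ respectively. Moreover,
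$$
\eta=G+\varepsilon a,\qquad \xi=G'+\varepsilon'a/2,
$$
where $G$ and $G'$ have distribution $\gamma$, $G$ is independent of $\varepsilon$, and $G'$ is independent of $\varepsilon'$.

Passing to the limit in $\E[e_n(\eta)\mid\xi]=e_n(\xi)$, we get $\E[\varepsilon\mid\xi]=\varepsilon'/2$. Hence $\E[G\mid\xi]=G'$, and for every $i$
$$
\E\, l_i(G-G')^2=\E\, l_i(G)^2-\E\, l_i(G')^2=0 .
$$
So $G=G'$. Also, the conditional probability of $\{\varepsilon\varepsilon'=1\}$ given $\xi$ equals $3/4$. Thus $G$, $\varepsilon'$, $\varepsilon\varepsilon'$ are independent and have known distributions, which determines the coupling. Since $\varepsilon'$ is symmetric, $G$, $\varepsilon$, $\varepsilon\varepsilon'$ are independent as well. Given $\eta$, the vector $\xi$ therefore takes the two values $G\pm\varepsilon a/2$ with probabilities $3/4$ and $1/4$.
\end{proof}

\begin{remark}
\rm
If $\dim U=\infty$, one can take $\gamma$ nondegenerate, and $H(\gamma)\ne U$. Then all finite-dimensional projections of $\nu_a$ have smooth positive densities. The measure $\nu_a$ also vanishes on Gaussian null sets, that is, on Borel sets that are null for all nondegenerate Gaussian measures. This is the usual substitute for absolute continuity in the classical Monge problem on a Hilbert space \cite[Section~6.2]{AGS}, and it is not sufficient here. If $a\in H(\gamma)$, then $\nu_a$ is equivalent to $\gamma$ and Theorem~\ref{th_main} applies. So Strassen's theorem holds for $\nu_a$ without randomization exactly when $a\in H(\gamma)$.
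\end{remark}

\section{An existence result under an assumption on conditional measures}

Denote by $\cL$ the class of all $p\in\cP(U)$ that are absolutely continuous with respect to $\beta_R$ for some $R\in\cP(\cP(U))$ concentrated on non-Dirac log-concave measures. This class is wide. For example, it contains every measure that is equivalent to all its shifts along some line, because the average of the shifts along a segment is a mixture of uniform distributions on segments.

\begin{theorem}\label{th_L}
Let $\mu\in\cP(X)$ and $\nu\in\cP_1(U)$. Suppose that $\Pi_T(\mu,\nu)$ contains a plan $\sigma$ with $\sigma^x\in\cL$ for $\mu$-a.e. $x$. Then Monge plans form a dense $G_\delta$-set in $\Pi_T(\mu,\nu)$.
\end{theorem}

We prove a slightly more general statement, which is needed in Section~4. For $\psi\in\cC$ and $p\in\cP_1(U)$ put
$$
J_\psi(p)=p(\psi)-\psi(b(p))\ge0 .
$$

\begin{proposition}\label{prop_V}
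Let $\zeta=\mu\circ T^{-1}\preceq_c\nu$ and let $V\subset U$ be a Borel set. Suppose that there is a finite measure $Q$ on $\cP_1(U)$ such that $p\in\cL$ for $Q$-a.e. $p$, $\nu|_V\ll\beta_Q$, and
\begin{equation}\label{gap}
\int J_\psi(p)\,Q(dp)\le\nu(\psi)-\zeta(\psi)\quad\text{for all }\psi\in\cC .
\end{equation}
Then the plans deterministic over $V$ form a dense $G_\delta$-set in $\Pi_T(\mu,\nu)$.
\end{proposition}

Theorem~\ref{th_L} is the case where $V=U$ and $Q$ is the image of $\mu$ under $x\mapsto\sigma^x$.

The next lemma says that, with respect to a measure in $\cL$, a difference of two convex functions of moderate size cannot follow a fast oscillation. For $s\in(0,1)$ and $n\in\mathbb N$ let $l^s=\sum_i s^il_i$, and let $\theta_{n,s}(y)\in[0,1)$ be the fractional part of $n^7l^s(y)$. Put
$$
\omega_n(p,s)=\sup\, p\bigl(|f_1|<n,\ |f_2|<n,\ |f_1-f_2+c\,\theta_{n,s}|<n^{-2}\bigr),
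$$
where the supremum is taken over $f_1,f_2\in\cC$ and rational $c$ with $|c|\ge1/n$.

\begin{lemma}\label{lem}
The functions $\omega_n$ are Borel on $\cP(U)\times(0,1)$. If $p\in\cL$, then $\omega_n(p,s)\to0$ for almost every $s$.
\end{lemma}

\begin{proof}
Convex functions with a given Lipschitz bound form a separable metrizable space under pointwise convergence. The inequalities in the definition of $\omega_n$ are strict. By Fatou's lemma, the supremum can therefore be taken over a fixed countable family. This proves measurability.

Let $\rho$ be a non-Dirac log-concave measure, and let $y\ne y'$ be points of its support. The power series $s\mapsto l^s(y-y')$ has at most countably many zeros. For every other $s$, the image of $\rho$ under $l^s$ has a density bounded by some number $B$. Fix such an $s$ and write $\theta=\theta_{n,s}$.

If $K$ is a closed convex set, the image of $\rho|_K$ under $l^s$ has a log-concave density bounded by $B$. This density is unimodal, so its variation is at most $2B$. Let $I\subset[0,1)$ be an interval. In each interval $[jn^{-7},(j+1)n^{-7})$, the points $t$ for which the fractional part of $n^7t$ lies in $I$ occupy the proportion $|I|$. Summing the oscillations of the density over these intervals, we obtain
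\begin{equation}\label{disc}
\bigl|\rho(K\cap\{\theta\in I\})-|I|\,\rho(K)\bigr|\le2Bn^{-7}.
\end{equation}

Now fix $f_1,f_2,c$. The set $\{|f_1|<n,\ |f_2|<n\}$ is covered by $4n^6$ disjoint sets of the form
$$
W=\{t_1<f_1\le t_1+n^{-2},\ t_2<f_2\le t_2+n^{-2}\}.
$$
The indicator of $W$ is a signed sum of four indicators of closed convex sets $\{f_1\le t_1',\,f_2\le t_2'\}$. So (\ref{disc}) gives $\rho(W\cap\{\theta\in I\})\le|I|\rho(W)+8Bn^{-7}$. On $W$ the inequality $|f_1-f_2+c\theta|<n^{-2}$ implies $|t_1-t_2+c\theta|<2n^{-2}$, which confines $\theta$ to an interval of length at most $4/n$. Summation over $W$ yields
$$
\omega_n(\rho,s)\le(4+32B)/n .
$$

Finally, let $p\ll\beta_R$ as in the definition of $\cL$. By Fubini's theorem, for almost every $s$ we have $\omega_n(\rho,s)\to0$ for $R$-a.e. $\rho$. For such $s$,
$$
\omega_n(\beta_R,s)\le\int\omega_n(\rho,s)\,R(d\rho)\to0,
$$
and $\omega_n(p,s)\to0$ by absolute continuity.
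\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_V}]
{\it Step 1: reduction to an approximate statement.}
Since the marginals are fixed, the functional $\sigma\mapsto\int_{C\times U}\chi(y)\,d\sigma$ is continuous on $\Pi(\mu,\nu)$ for every Borel set $C$ and every $\chi\in L^1(\nu)$. Indeed, it is a uniform limit of integrals of bounded continuous functions. Hence, by (\ref{lin}), the nonempty set $\Pi_T(\mu,\nu)$ is compact and metrizable. The continuous functions $\sigma\mapsto\sigma(C\times B)$ separate its points, so they generate its topology.

Let $\phi_C^\sigma$ be the density of the measure $\sigma(C\times\cdot\,)$ with respect to $\nu$. It depends continuously on $\sigma$ in the weak topology of $L^2(\nu)$. Therefore the function
$$
D_C(\sigma)=\int_V\phi^\sigma_C(1-\phi^\sigma_C)\,d\nu
$$
is upper semicontinuous. A plan $\sigma$ is deterministic over $V$ exactly when $D_C(\sigma)=0$ for all $C$ in a countable base of $X$. By Baire's theorem it suffices to show that each open set $\{D_C<\delta\}$, $\delta>0$, is dense.

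Fix $C$ and $\sigma_0\in\Pi_T(\mu,\nu)$. Fix also a number $M\ge1$ and Borel partitions $C_1,\dots,C_k$ of $X$ and $B_1,\dots,B_r$ of $U$ such that $C$ is a union of some of the $C_i$. It is enough to find $\sigma_n\in\Pi_T(\mu,\nu)$ with
\begin{equation}\label{goal}
\sum_{i,j}|\sigma_n(C_i\times B_j)-\sigma_0(C_i\times B_j)|\le1/M,\qquad D_C(\sigma_n)\to0 .
\end{equation}
By Lemma~\ref{lem} and Fubini's theorem we can fix $s$ such that
\begin{equation}\label{choice}
\int\omega_n(p,s)\,Q(dp)\to0 .
\end{equation}

{\it Step 2: a problem with an oscillating cost.}
Let $\Delta$ be the weak-$*$ compact convex set of all $\phi\in L^\infty(\nu)^k$ with $\phi_i\ge0$ and $\sum_i\phi_i=1$. Put $\zeta_i=(\mu|_{C_i})\circ T^{-1}$ and
$$
\Delta_0=\{\phi\in\Delta\colon\ \zeta_i\preceq_c\phi_i\nu\ \text{ for all }i\}.
$$
By Jensen's inequality $\phi^0=(\phi^{\sigma_0}_{C_i})_{i\le k}$ belongs to $\Delta_0$. Conversely, every $\phi\in\Delta_0$ equals $(\phi^\sigma_{C_i})_{i\le k}$ for some $\sigma\in\Pi_T(\mu,\nu)$. To see this, take martingale couplings $\pi_i$ of $\zeta_i$ and $\phi_i\nu$ and put $\sigma^x=\pi_i^{T(x)}$ for $x\in C_i$.

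Fix $n>\max(k,2M+4)$ and put $w_i=(i/k)\,\theta_{n,s}$. Consider
$$
L(\phi;\psi,a)=\sum_{i=1}^k\Bigl[\int(w_i+a_i+\psi_i)\phi_i\,d\nu-\int a_i\phi_i^0\,d\nu-\zeta_i(\psi_i)\Bigr].
$$
Here $\phi\in\Delta$, $\psi_i\in\cC$, and the function $a_i$ takes a constant value $a_{ij}\in[-M,M]$ on each $B_j$. The infimum of $L$ over $(\psi,a)$ is $-\infty$ if $\phi\notin\Delta_0$. For $\phi\in\Delta_0$ it equals
$$
\sum_i\int w_i\phi_i\,d\nu-M\sum_{i,j}\Bigl|\int_{B_j}(\phi_i-\phi_i^0)\,d\nu\Bigr| .
$$
This expression attains its maximum $v$ on the compact set $\Delta_0$ at some $\phi^n$. Since $0\le w_i\le1$ and $\phi^0\in\Delta_0$, we have $0\le v\le1$. So the last double sum at $\phi^n$ is at most $1/M$. A plan $\sigma_n$ corresponding to $\phi^n$ thus satisfies the first condition in (\ref{goal}).

The function $L$ is affine in $\phi$ and in $(\psi,a)$, and continuous in $\phi$. By the minimax theorem \cite{Fan} there is a pair $(\psi,a)$, depending on $n$, with $\max_{\phi\in\Delta} L(\phi;\psi,a)\le v+n^{-3}$. Put
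$$
z_i=w_i+a_i+\psi_i,\qquad z=\max_iz_i,\qquad \Psi=\max_i\psi_i\in\cC .
$$
The last inequality then reads
\begin{equation}\label{dual}
\nu(z)-\sum_i\int a_i\phi^0_i\,d\nu-\sum_i\zeta_i(\psi_i)\le v+n^{-3}.
\end{equation}
Subtracting the inequality $L(\phi^n;\psi,a)\ge v$, we obtain
\begin{equation}\label{slack}
\sum_i\int(z-z_i)\phi^n_i\,d\nu\le n^{-3}.
\end{equation}
Since $z\ge\Psi-M$ and $\psi_i\le\Psi$, inequality (\ref{dual}) also gives a bound independent of $n$:
\begin{equation}\label{bound}
\nu(\Psi)-\zeta(\Psi)\le2M+2 .
\end{equation}

{\it Step 3: mass splits only near ties.}
Let $E_n$ be the set of points at which $z_i>z-n^{-2}$ for at least two indices $i$. At a point outside $E_n$ there is exactly one such index $i$, and
$$
n^2\sum_{i'}(z-z_{i'})\phi^n_{i'}\ \ge\ 1-\phi^n_i\ \ge\ \phi_C^{\sigma_n}(1-\phi_C^{\sigma_n}).
$$
The second inequality holds because $C_i$ is contained either in $C$ or in its complement. By (\ref{slack}),
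$$
D_C(\sigma_n)\le\nu(V\cap E_n)+1/n .
$$
Since $\nu|_V\ll\beta_Q$, it remains to prove that $\beta_Q(E_n)\to0$.

{\it Step 4: ties are rare.}
Let $p\in\cP_1(U)$. Take a continuous affine function $\ell\le\Psi$ that equals $\Psi$ at $b(p)$. Then $p(\Psi-\ell)=J_\Psi(p)$, so the set $\{\Psi-\ell>n/2\}$ has $p$-measure at most $2J_\Psi(p)/n$.

Suppose that $y\in E_n\cap B_j$ and $\Psi(y)-\ell(y)\le n/2$. Let $i\ne i'$ be two indices from the definition of $E_n$, and put
$$
f_1=\psi_i+a_{ij}-\ell\in\cC,\qquad f_2=\psi_{i'}+a_{i'j}-\ell\in\cC .
$$
At the point $y$ we have $f_1\le n/2+M<n$ and
$$
f_1=z_i-w_i-\ell\ge z-2-\ell\ge\Psi-\ell-M-2>-n .
$$
The same bounds hold for $f_2$. In addition, at $y$,
$$
\Bigl|f_1-f_2+\frac{i-i'}k\,\theta_{n,s}\Bigr|=|z_i-z_{i'}|<n^{-2},
$$
and $|i-i'|/k\ge1/n$. There are at most $k^2r$ triples $(i,i',j)$, so
$$
p(E_n)\le k^2r\,\omega_n(p,s)+2J_\Psi(p)/n .
$$
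We integrate this with respect to $Q$ and use (\ref{gap}) and (\ref{bound}):
$$
\beta_Q(E_n)\le k^2r\int\omega_n(p,s)\,Q(dp)+(4M+4)/n .
$$
The right-hand side tends to zero by (\ref{choice}).
\end{proof}

\begin{example}
\rm
Let $\zeta\in\cP_1(U)$ be arbitrary and let $\nu=\zeta*\kappa$, where $\kappa\in\cL\cap\cP_1(U)$ and $b(\kappa)=0$. For instance, $\kappa$ can be any non-Dirac centered Gaussian measure. The shifts of $\kappa$ are the conditional measures of a martingale coupling. By Theorem~\ref{th_L} there is a Borel mapping $S$ with $\nu\circ S^{-1}=\zeta$ and $\E_\nu[y\mid S]=S$.
\end{example}

\section{Strassen's theorem without randomization in the log-concave case}

We now drop the assumption on conditional measures. First we single out the part of $\nu$ that has to stay in place.

Let $\zeta\preceq_c\nu$. For $\pi\in\cM(\zeta,\nu)$ denote by $d_\pi$ the density, with respect to $\nu$, of the measure $B\mapsto\pi(u\ne y,\ y\in B)$. The set $\cM(\zeta,\nu)$ is closed under countable convex combinations, so some $\pi_*$ maximizes $\nu(d_\pi>0)$. Put
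$$
N=N(\zeta,\nu)=\{d_{\pi_*}=0\}.
$$
By considering $(\pi+\pi_*)/2$ we see that $d_\pi=0$ a.e. on $N$ for every $\pi\in\cM(\zeta,\nu)$. Thus $N$ is, up to a $\nu$-null set, the largest set such that $u=y$ a.e. on $U\times N$ for all martingale couplings. In particular, $\nu|_N\le\zeta$. We have $\nu(N)=0$ if $\zeta\perp\nu$, and more generally if some martingale coupling does not charge the diagonal.

\begin{theorem}\label{th_main}
Let $\nu\in\cP_1(U)$ be absolutely continuous with respect to a log-concave measure. Let $\mu\in\cP(X)$, let $T\colon X\to U$ be a Borel mapping with $\zeta=\mu\circ T^{-1}\preceq_c\nu$, and let $N=N(\zeta,\nu)$.

{\rm(i)} If $T$ is injective or $\nu(N)=0$, then Monge plans form a dense $G_\delta$-set in $\Pi_T(\mu,\nu)$.

{\rm(ii)} In general, $\Pi_T(\mu,\nu)$ contains a Monge plan if and only if there is a Borel set $A\subset X$ such that
\begin{equation}\label{crit}
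T\text{ is injective on }A\quad\text{and}\quad(\mu|_A)\circ T^{-1}\ge\nu|_N .
\end{equation}
\end{theorem}

Taking $X=U$ and $T(u)=u$, we obtain the result stated in the introduction.

\begin{corollary}\label{cor}
Let $\nu\in\cP_1(U)$ be absolutely continuous with respect to a log-concave measure. For every $\zeta\preceq_c\nu$ there is a Borel mapping $S\colon U\to U$ with $\nu\circ S^{-1}=\zeta$ and $\E_\nu[y\mid S]=S$. The plans generated by such mappings form a dense $G_\delta$-set in $\cM(\zeta,\nu)$.
\end{corollary}

The measure $Q$ required in Proposition~\ref{prop_V} will come from the following decomposition.

\begin{proposition}\label{prop_dec}
Let $\lambda$ be a log-concave measure on $U$, let $\nu=f\lambda\in\cP_1(U)$ with a Borel density $f$, and let $\zeta\preceq_c\nu$. Then there is a probability measure $Q$ on $\cP_1(U)$ such that
$$
\beta_Q=\nu,\qquad Q\circ b^{-1}=\zeta,
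$$
and $Q$-a.e. measure has the form $f\rho/\rho(f)$ with $\rho$ log-concave.
\end{proposition}

The normalized exponential weights in the proof are taken from Hua, Song and Tudose \cite[Proposition~3.3]{HST}. They used them for finitely supported $\zeta$ on $\R^d$, in their solution of Talagrand's convexity problem, and they discuss related earlier constructions.

\begin{proof}[Proof of Proposition \ref{prop_dec}]
Take an increasing sequence of finite Borel partitions of $U$ that generates the Borel $\sigma$-algebra. Fix $n$, let $C_1,\dots,C_k$ be the $n$th partition, and put $\Lambda_n=(1,l_1,\dots,l_n)$. For $v=(v_1,\dots,v_k)\in(\R^{n+1})^k$ put
$$
\Gamma(v)=\int\log\sum_je^{\langle v_j,\Lambda_n\rangle}\,d\nu-\sum_j\int_{C_j}\langle v_j,\Lambda_n\rangle\,d\zeta .
$$
The first integrand belongs to $\cC$ and majorizes every $\langle v_j,\Lambda_n\rangle$. Since $\zeta\preceq_c\nu$, it follows that $\Gamma\ge0$. The function $\Gamma$ is continuously differentiable. At a minimum point of $\Gamma(v)+\delta|v|^2$ we have $|\nabla\Gamma|\le2\sqrt{\delta\,\Gamma(0)}$. Taking $\delta$ small, we find $v$ for which the functions
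$$
\phi_j=e^{\langle v_j,\Lambda_n\rangle}\Big/\sum_ie^{\langle v_i,\Lambda_n\rangle}
$$
satisfy
\begin{equation}\label{soft}
\sum_j\Bigl|\int\phi_j\Lambda_n\,d\nu-\int_{C_j}\Lambda_n\,d\zeta\Bigr|\le1/n .
\end{equation}
These functions are positive and log-concave, and their sum is $1$. Hence the measures $\rho_j=\phi_j\lambda/\lambda(\phi_j)$ are log-concave, and the probability measure $R_n=\sum_j\lambda(\phi_j)\,\delta_{\rho_j}$ satisfies $\beta_{R_n}=\lambda$.

The sequence $R_n$ is uniformly tight. Indeed, take compact sets $K_i$ with $\lambda(U\setminus K_i)\le\delta4^{-i}$. The compact set $\{\rho\colon\rho(U\setminus K_i)\le2^{-i}\text{ for all }i\ge1\}$ then has $R_n$-measure at least $1-\delta$. Along a subsequence, $R_n$ converges to a measure $R$. It is concentrated on log-concave measures, and $\beta_R=\lambda$. Let $Q$ be the image of the probability measure $\rho(f)\,R(d\rho)$ under the mapping $\rho\mapsto f\rho/\rho(f)$. Then $\beta_Q=\nu$, so $Q$ is concentrated on $\cP_1(U)$.

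It remains to identify $Q\circ b^{-1}$. Let $\Phi\in C_0^\infty(\R^d)$. Put $\widehat\Phi(t,z)=t\,\Phi(z/t)$ for $t>0$ and $\widehat\Phi(t,z)=0$ for $t\le0$. This function is positively homogeneous and Lipschitz on $\R^{1+d}$. For every $\chi\in L^1(\lambda;\R^{1+d})$ we have, along the subsequence,
\begin{equation}\label{lim}
\int\widehat\Phi(\rho(\chi))\,R_n(d\rho)\to\int\widehat\Phi(\rho(\chi))\,R(d\rho).
\end{equation}
This is clear for bounded continuous $\chi$. The general case follows because $\beta_{R_n}=\beta_R=\lambda$, so that replacing $\chi$ by $\chi'$ changes each integral by at most ${\rm Lip}(\widehat\Phi)\|\chi-\chi'\|_{L^1(\lambda)}$.

Take $\chi=f\Lambda_d$ and write $P_d=(l_1,\dots,l_d)$. The right-hand side of (\ref{lim}) equals $\int\Phi(P_d\,b(p))\,Q(dp)$. For $n\ge d$, by homogeneity and (\ref{soft}), the left-hand side equals
$$
\sum_j\widehat\Phi\Bigl(\int\phi_j\Lambda_d\,d\nu\Bigr)=\sum_j\widehat\Phi\Bigl(\int_{C_j}\Lambda_d\,d\zeta\Bigr)+O(1/n).
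$$
The last sum is $\int\Phi(\E_\zeta[P_d\mid C_1,\dots,C_k])\,d\zeta$. It tends to $\int\Phi(P_d)\,d\zeta$ by the martingale convergence theorem. So $Q\circ b^{-1}$ and $\zeta$ have the same image under every $P_d$, and hence coincide.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_main}]
(i) We verify the assumptions of Proposition~\ref{prop_V} for $V=U\setminus N$. Let $O_1,O_2,\ldots$ be a base of the topology of $U$. Denote by $\zeta_i$ and $\nu_i$ the marginals of the restriction of $\pi_*$ to $O_i\times U$. Then $\zeta_i\preceq_c\nu_i$ and $\nu_i\le\nu$. After normalization, Proposition~\ref{prop_dec} gives a measure $Q_i$ of mass $\zeta(O_i)$ with $\beta_{Q_i}=\nu_i$ and $Q_i\circ b^{-1}=\zeta_i$. (If $\zeta(O_i)=0$, we take $Q_i=0$.) Let $Q_i'$ be the restriction of $Q_i$ to non-Dirac measures, and put $Q=\sum_i2^{-i}Q_i'$.

A non-Dirac measure $f\rho/\rho(f)$ comes from a non-Dirac $\rho$. So $p\in\cL$ for $Q$-a.e. $p$. For $\psi\in\cC$ we have
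$$
\int J_\psi\,dQ_i'=\nu_i(\psi)-\zeta_i(\psi)=\int_{O_i}J_\psi(\pi_*^u)\,\zeta(du)\le\nu(\psi)-\zeta(\psi),
$$
which gives (\ref{gap}).

Since $b(p)\in O_i$ for $Q_i$-a.e. $p$, the Dirac measures that we removed are located in $O_i$. Therefore $\beta_{Q_i'}\ge\nu_i|_{U\setminus O_i}$. Let $\beta_Q(B)=0$. Then $\pi_*(O_i\times(B\setminus O_i))=0$ for all $i$. These sets cover $\{u\ne y,\ y\in B\}$, so $d_{\pi_*}=0$ a.e. on $B$, that is, $\nu(B\setminus N)=0$. Thus $\nu|_V\ll\beta_Q$.

By Proposition~\ref{prop_V}, the plans deterministic over $U\setminus N$ form a dense $G_\delta$-set in $\Pi_T(\mu,\nu)$. If $\nu(N)=0$, they are exactly the Monge plans. The same is true if $T$ is injective. Indeed, for every plan in $\Pi_T(\mu,\nu)$ we have $T(x)=y$ a.e. on $X\times N$, and an injective Borel mapping has a Borel inverse.

(ii) Let $\sigma\in\Pi_T(\mu,\nu)$ be generated by a mapping $S$, and put $A=\{x\colon S(T(x))=x\}$. Then $T$ is injective on $A$. For $\sigma$-a.e. $(x,y)\in X\times N$ we have $T(x)=y$ and $x=S(y)$, so $x\in A$. Hence $\nu(B\cap N)\le\mu(A\cap T^{-1}(B))$ for all Borel sets $B$, which proves (\ref{crit}).

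Conversely, let (\ref{crit}) hold. Let $\alpha\le1$ be the density of $\nu|_N$ with respect to $(\mu|_A)\circ T^{-1}$. Put $\mu_0=(\alpha\circ T)\,\mu|_A$, and let $\sigma_0$ be the image of $\mu_0$ under $x\mapsto(x,T(x))$. The measure $\sigma_0$ has the second marginal $\nu|_N$, satisfies (\ref{lin}), and is deterministic over $N$. If $\nu(N)=1$, it is the required plan.

Otherwise put $\mu_1=\mu-\mu_0$ and $\nu_1=\nu|_{U\setminus N}$. The restriction of $\pi_*$ to $U\times(U\setminus N)$ differs from $\pi_*$ only on the diagonal. So it is a martingale coupling of $\zeta-\nu|_N=\mu_1\circ T^{-1}$ and $\nu_1$. Since $d_{\pi_*}>0$ on $U\setminus N$, the set $N$ of this new pair is $\nu_1$-null. After normalization, (i) gives a Monge plan $\sigma_1$ with marginals $\mu_1$ and $\nu_1$ that satisfies (\ref{lin}). Then $\sigma_0+\sigma_1$ is a Monge plan in $\Pi_T(\mu,\nu)$.
\end{proof}

\begin{remark}
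\rm
Let $\eta$ be a random vector whose distribution $\nu$ is as in Theorem~\ref{th_main}. Let $\xi$ be any random element of a Polish space, defined on the same probability space, such that $\E[\eta\mid\xi]\ne\eta$ almost surely. Then $\nu(N)=0$. So there is a Borel function $\xi'=S(\eta)$ for which the pairs $(\xi',\E[\eta\mid\xi'])$ and $(\xi,\E[\eta\mid\xi])$ have the same distribution. This is a purification theorem of the type of \cite{DWW}, in which the signal $\xi$ may take a continuum of values and infinitely many conditional moments are preserved exactly.
\end{remark}

\begin{example}
\rm
Let $U=C[0,1]$ and let $\eta$ be Brownian motion or, more generally, a weak solution of $d\eta_t=a(t,\eta_t)\,dt+dW_t$, $\eta_0=0$, with bounded Borel $a$. By Girsanov's theorem Corollary~\ref{cor} applies. Hence every continuous process dominated by $\eta$ in the convex order on $C[0,1]$ has the distribution of $(\E[\eta_t\mid\mathcal G])_{t\in[0,1]}$ for some sub-$\sigma$-algebra $\mathcal G$ of the $\sigma$-algebra generated by $\eta$.
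\end{example}

\section{Monge solutions of the Kantorovich problem with the cost function $h(x,g(\sigma^x))$}

We call a solution of (\ref{K}) a {\it Monge solution} if it is generated by a Borel mapping from $Y$ to $X$. The minimum in (\ref{M}) need not be attained for nonconvex $h$ (see \cite[Examples~4.5 and~4.6]{Pop}). So our first statement, which allows arbitrary costs, starts from a minimizer.

\begin{theorem}\label{th_K}
Let $X$ and $Y$ be Polish spaces, $\mu\in\cP(X)$, $\nu\in\cP(Y)$, and let $h\ge0$ be a Borel function on $X\times U$. Suppose that $\nu_F=\nu\circ F^{-1}$ belongs to $\cP_1(U)$ and is absolutely continuous with respect to a log-concave measure. If some minimizer $T$ in {\rm(\ref{M})} satisfies {\rm(\ref{crit})} with $\nu_F$ in place of $\nu$, then {\rm(\ref{K})} has a Monge solution. This holds, in particular, if a minimizer $T$ is injective or $\mu\circ T^{-1}\perp\nu_F$. For $Y=U$ and $F(y)=y$, the existence of a minimizer satisfying {\rm(\ref{crit})} is also necessary.
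\end{theorem}

\begin{proof}
Theorem~\ref{th_main} gives a Monge plan in $\Pi_T(\mu,\nu_F)$, generated by some $S_0\colon U\to X$. The mapping $S=S_0\circ F$ satisfies (\ref{S}), so the plan generated by it has $g(\sigma^x)=T(x)$ a.e. For any other plan the mapping $x\mapsto g(\sigma^x)$ is admissible in (\ref{M}) by Jensen's inequality. Hence our plan is optimal.

Conversely, let $F(y)=y$ and let $\sigma$ be a Monge solution. The infima in (\ref{K}) and (\ref{M}) coincide by Strassen's theorem, so $T(x)=b(\sigma^x)$ is a minimizer in (\ref{M}). It satisfies (\ref{crit}) by Theorem~\ref{th_main}(ii).
\end{proof}

For the quadratic barycentric cost on $\R^d$, Gozlan and Juillet \cite{GJ} described the optimal plans as compositions of a Brenier mapping with a martingale kernel. The next theorem shows that, for suitable $\nu$, the whole plan can be generated by one mapping, also in infinite dimensions.

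\begin{theorem}\label{th_H}
Let $H$ be a separable Hilbert space, $q>1$, and let $\mu,\nu\in\cP(H)$ have finite moments of order $q$. If $\nu$ is absolutely continuous with respect to a nondegenerate Gaussian measure, then the problem
$$
\int_H|x-b(\sigma^x)|^q\,\mu(dx)\to\inf,\quad\sigma\in\Pi(\mu,\nu),
$$
has a Monge solution.
\end{theorem}

We use the following fact \cite[Theorem~6.2.10]{AGS}. Suppose that two probability measures on $H$ have finite moments of order $q$ and the second vanishes on Gaussian null sets. Then the optimal plan for the classical cost $|x-u|^q$ is unique and is concentrated on the set $\{x=r(u)\}$ for a Borel mapping $r$.

\begin{proof}[Proof of Theorem \ref{th_H}]
The set $K=\{T\in L^q(\mu;H)\colon\mu\circ T^{-1}\preceq_c\nu\}$ contains all mappings admissible in (\ref{M}). It is nonempty, convex and closed in a reflexive space. So it has a point $T$ nearest to the identity mapping, and $T$ is a minimizer in (\ref{M}).

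Put $\zeta=\mu\circ T^{-1}$, and let $\tau_T\in\Pi(\mu,\zeta)$ be the image of $\mu$ under $x\mapsto(x,T(x))$. For every $\tau\in\Pi(\mu,\zeta)$ the mapping $x\mapsto b(\tau^x)$ belongs to $K$. By Jensen's inequality,
$$
\int|x-u|^q\,d\tau\ge\int|x-b(\tau^x)|^q\,d\mu\ge\int|x-u|^q\,d\tau_T .
$$
Thus $\tau_T$ is optimal for the classical problem.

Let $N=N(\zeta,\nu)$. If $\nu(N)=0$, then (\ref{crit}) holds with $A=\emptyset$. Otherwise let $\alpha\le1$ be the density of $\nu|_N$ with respect to $\zeta$. The measure $\alpha(u)\,\tau_T(dx\,du)$ is a part of an optimal plan, so it is optimal for its own marginals. Its second marginal $\nu|_N$ vanishes on Gaussian null sets. Hence it is concentrated on a set $\{x=r(u)\}$, and (\ref{crit}) holds with $A=\{x\colon r(T(x))=x\}$. It remains to apply Theorem~\ref{th_K}.
\end{proof}

\end{document}
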